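\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Limits of Krylov Solvers in Higher-Order Optimization:\\
One Step Can Cost as Much as Reading the Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each iteration of $p$-th order adaptive regularization, in Euclidean space or on a manifold, needs a step that is nearly stationary for a regularized Taylor model and does not increase it. Krylov solvers, such as that of Gutman and Lobo, seek this step through tensor--vector products. For fixed $p\geq4$, regularization weight $\alpha$ and tolerance $\theta$, we prove that the worst-case number of products in dimension $n$ is $\Theta(n^{p-1})$, the cost of reading the whole tensor. The lower bound holds for randomized solvers, and for models whose derivative tensors have norm at most one and whose gradient norm is at least inverse polynomial in $n$. For $p=3$, the corresponding bound $\Theta(n^2)$ holds when $\theta/\alpha$ is below a fixed inverse polynomial, so the Gutman--Lobo framework is optimal in that regime. Some restriction is necessary: at constant $\theta/\alpha$, we solve such third-order models with $O(n\log n)$ products. The lower bounds come from a path of nearly $n^p$ steps that is hidden from adaptive linear measurements of the coefficients.
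\end{abstract}

\section{Introduction}\label{sec:intro}

We study the cost of one step of higher-order adaptive regularization. The Euclidean method AR$p$ \cite{Birgin} and its Riemannian extension $p$-RAR, due to Gutman and Lobo \cite{GL}, form a model
\begin{equation}\label{eq:model}
M(v)=\sum_{j=1}^p\frac1{j!}T_j[v^{\otimes j}]+\frac{\alpha}{p+1}\|v\|^{p+1}
\end{equation}
on an $n$-dimensional tangent space. They then ask for an \emph{acceptable step}, meaning a vector $v$ with
\begin{equation}\label{eq:accept}
M(v)\leq0\qquad\text{and}\qquad\|\nabla M(v)\|\leq\theta\|v\|^p.
\end{equation}
Their oracle complexity treats the tensors $T_j$ as the answer to one query. An implementation instead applies them to vectors, and it takes on the order of $n^{p-1}$ such products to recover $T_p$. To avoid this expense, \cite[Section~6]{GL} introduces a Krylov framework for $p=3$ and notes that it extends to higher orders. The framework enlarges a subspace until \eqref{eq:accept} holds, in the hope of stopping early. Since \eqref{eq:accept} is only a local condition, the hope is plausible, and it raises the question:
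\begin{quote}
\emph{Can some solver always find an acceptable step for much less than the cost of reading the tensor?}
\end{quote}
For $p\geq4$ the answer is no. For $p=3$ it is no when $\theta/\alpha$ is a sufficiently small inverse polynomial, and yes for polynomially scaled models when $\theta/\alpha$ is constant. Table~\ref{tab} gives the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Order} & $\theta/\alpha$ constant & $\theta/\alpha\leq n^{-C}$\\ \hline
$p=2$ & $O(n)$ & $O(n)$\\ \hline
$p=3$ & $O(n\log n)$ (\textbf{this paper}) & $\Theta(n^2)$ (\textbf{this paper})\\ \hline
$p\geq4$ & $\Theta(n^{p-1})$ (\textbf{this paper}) & $\Theta(n^{p-1})$ (\textbf{this paper})\\ \hline
\end{tabular}
\caption{Worst-case number of products needed for an acceptable step, for fixed $p$ and $\alpha$, over models with $\|T_j\|_F\leq1$ and $\|T_1\|\geq n^{-C}$. Here $C$ is a large constant depending on $p$.}\label{tab}
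\end{table}

For $p=2$, the Hessian can be read with $n$ products, and sharp convergence rates for Krylov solvers are known \cite{CD}. Nearly linear lower bounds hold for randomized algorithms already for linear regression \cite{BHSW}. For $p=3$, there are efficient solvers for convex models \cite{Nes21} and several practical solvers for nonconvex ones \cite{CZ,ZC}. We know of no earlier superlinear lower bound on the number of products needed for \eqref{eq:accept}, at any order.

Three neighboring lines of work stop short of such a bound. First, dimension-free lower bounds for stationary points \cite{CDHS,Zhou,Zhang} use chains that spend a new direction on each query, so they give at most $n$ queries in dimension $n$. Second, lower bounds in fixed dimension \cite{Vav,BM,HZ,Fixed} exceed $n$, but they use general smooth functions with arbitrarily many free parameters. A polynomial has only $O(n^p)$, and a query at one point carries information about every other point. Third, lower bounds for planted matrices and tensors \cite{SER,KW,TPCA} handle this leakage, but they concern recovery of a planted signal, which a stationary point need not provide. Conditional running-time hardness is also known for critical points of cubics \cite{AH} and for KKT points of quadratic programs \cite{FGHS}. It does not imply a query bound: a quadratic program can be read with $O(n)$ products.

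Our proof borrows from these sources. Hiding a descending path is the method of Aldous \cite{Aldous}, used for smooth functions in \cite{Vav,BM,HZ}. Gaussian masking and likelihood ratio estimates for adaptive queries follow \cite{SER,KW}. Gate penalties are used in \cite{FGHS}, and lowering the degree on a sphere by adding variables for products goes back at least to Nesterov \cite{Nes03}. What is new is a way to plant nearly $n^p$ consecutive steps, each with an exactly prescribed value, so that a small constant fraction of $n^p$ measurements cannot be used to skip ahead.

\subsection{Summary of Contributions \& Outline}

The lower bound is built in three parts, after which we treat the exceptional case $p=3$.
\begin{itemize}
\item \underline{A Hidden Path} (Section~\ref{sec:path}): We store a linked list in Gaussian tables with $O(N)$ entries. Finding its end needs $\Omega(N)$ linear measurements or $\Omega(N/\log^3N)$ adaptive rounds (Theorem~\ref{thm:path}).
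\item \underline{A Smooth Landscape} (Section~\ref{sec:land}): We define a smooth function that is affine in the tables. Every nearly stationary point at or below its starting level reveals the end of the list (Proposition~\ref{prop:land}).
\item \underline{Polynomial Models} (Section~\ref{sec:poly}): We convert this function into a model \eqref{eq:model} with $N=\Theta(n^p)$. This proves our main result, Theorem~\ref{thm:main}, for $p\geq4$ with $\theta/\alpha\leq n$ and for $p=3$ with $\theta/\alpha\leq n^{-C}$. It covers arbitrary linear measurements of the tensors, and hence also solvers that use full Hessians of the model (Corollary~\ref{cor:tight}).
\item \underline{The $p=3$ Subproblem at Moderate Tolerance} (Section~\ref{sec:upper}): We give a deterministic solver that needs $O(n\log n)$ products on polynomially scaled models when $\theta/\alpha$ is constant (Theorem~\ref{thm:upper}).
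\end{itemize}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:conclusion} lists open questions. Our lower bounds are asymptotic, their constants are large, and they concern a single subproblem. They do not say that hard models occur at every iteration of $p$-RAR.

\section{Notation}\label{sec:notation}

We identify the tangent space with $\R^n$. The norm $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The order $p\geq3$ is fixed, and all implied constants depend only on $p$.

\subsection{Models}

A \emph{model} is a function \eqref{eq:model} with symmetric tensors $T_j$. We call it \emph{$C$-scaled} if $\|T_j\|_F\leq1$ for all $j$ and $\|T_1\|\geq n^{-C}$. Every model has an acceptable step, namely any global minimizer.

Every model also occurs on every $n$-dimensional Riemannian manifold, with any retraction $R$. Indeed, $R_x$ is a diffeomorphism near $0_x$. Composing the Taylor part of $M$ with $R_x^{-1}$ and multiplying by a cutoff gives a smooth bounded objective whose pullback has derivatives $T_1,\dots,T_p$ at $0_x$.

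\subsection{Solvers}

A \emph{solver} knows $n,p,\alpha,\theta$ and the class of models. It may use randomness and unlimited exact computation. A \emph{product} returns $T_j[u_1,\dots,u_{j-1},\cdot\,]\in\R^n$ for an index $j$ and vectors $u_i$ of the solver's choice. A \emph{measurement} returns the exact value of any one linear functional of $(T_1,\dots,T_p)$. Measurements are made in \emph{rounds}, and those of each round may depend on all earlier answers. Thus a product is a special round of $n$ measurements.

\section{Lower Bounds, Part I: A Hidden Path}\label{sec:path}

In this section, we prove the information-theoretic part of the lower bound. There are three steps. We attach a rank-one tensor to each element of a large address set, plant a list by conditioning Gaussian tables on these tensors, and show that a solver advances by at most one address per round.

Throughout Sections~\ref{sec:path}--\ref{sec:poly} we use the constants
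\[
q=2p,\quad r=8q+8,\quad D=4qr+4,\quad \ell=D+1,\quad \kappa=\frac1{100D},\quad \Lambda=\frac{8\ell D}{\kappa^2},\quad \eta=\frac1{72\Lambda}.
\]
The size parameter is a sufficiently large power of two, $b$. We set
\[
d=b^2,\qquad N=d^q,\qquad m=\lfloor N/\log^3N\rfloor,\qquad \epsilon=N^{-2},\qquad \lambda^2=\Lambda\log d.
\]
A quantity is \emph{polynomially bounded} if it is at most $d^{O(1)}$. The \emph{addresses} are the points of $\cA=\{0,1/b,\dots,(b-1)/b\}^D\subset\R^D$, so $|\cA|=d^{2qr+2}$. Binary expansion of each coordinate identifies $\cA$ with a vector space over $\mathbb F_2$. A \emph{character} is a function $a\mapsto(-1)^{c\cdot a}$ on this space.

\begin{lemma}[Address Tensors]\label{lem:frame}
There are maps $u_1,\dots,u_q:\cA\to\{\pm1\}^d$ whose entries are characters, and a fixed-point-free involution $a\mapsto\bar a$, such that the unit vectors
\[
\phi(a)=N^{-1/2}\,u_1(a)\otimes\dots\otimes u_q(a)\in\R^N
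\]
have the following properties.
\begin{enumerate}
\item $\phi(\bar a)=-\phi(a)$, and $|\ip{\phi(a)}{\phi(a')}|\leq d^{-1/4}$ whenever $a'\notin\{a,\bar a\}$.
\item For uniform $a$, we have $\E\,\phi(a)\phi(a)^\top=I/N$.
\item For uniform $a$, every matrix $0\preceq P\preceq I$, and every $t>0$,
\[
\PP\big(\ip{\phi(a)}{P\phi(a)}>\tr P/N+t\big)=O(t^{-r}d^{-r/2}).
\]
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:frame}. The important feature of the last item is that the exponent of $d$ does not deteriorate as $t$ decreases.

We now plant the list. Draw $a_0,\dots,a_{m+1}$ independently and uniformly from $\cA$, and define the \emph{records}
\begin{equation}\label{eq:record}
y_t=\big(-1+\kappa\|a_{t+1}\|^2-\epsilon t,\ -2\kappa a_{t+1}\big)\in\R^\ell,\qquad0\leq t\leq m.
\end{equation}
In this section we only use that $y_t$ is a function of $a_{t+1}$ and that $\|y_t\|\leq2$. The unknown $W=(W_0,W_1,W_2)$ consists of three $\ell\times N$ matrices, called \emph{tables}, whose indices are read modulo $3$. We draw it from the standard Gaussian law conditioned on the constraints
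\begin{equation}\label{eq:constraint}
W_t\,\phi(a_t)=\lambda y_t,\qquad0\leq t\leq m.
\end{equation}
If the constraints are linearly dependent, we set $W=0$.

For a set $S$ of indices in one residue class modulo $3$, let $\Phi_S$ have columns $\phi(a_t)$, $t\in S$. If only the constraints in $S$ are imposed on their table $W_i$, then $W_i\phi(a)$ is Gaussian with covariance at most $I$ and mean $\lambda\mu_S(a)$, where
\begin{equation}\label{eq:mean}
\mu_S(a)=\sum_{t\in S}\gamma_ty_t,\qquad\gamma=(\Phi_S^\top\Phi_S)^{-1}\Phi_S^\top\phi(a).
\end{equation}

\begin{definition*}[Regular Addresses and Admissible Instances]
The addresses are \emph{regular} if:
\begin{enumerate}
\item[(R1)] the pairs $\{a_t,\bar a_t\}$, $0\leq t\leq m+1$, are disjoint;
\item[(R2)] the Gram matrix of $\phi(a_0),\dots,\phi(a_m)$ is at least $I/2$;
\item[(R3)] $\|\mu_S(a)\|\leq\kappa/2$ whenever $S$ is a residue class in $\{0,\dots,m\}$ with at most one index removed and $a\notin\{a_t,\bar a_t:t\in S\}$.
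\end{enumerate}
The instance is \emph{admissible} if, in addition, for each $i$,
\begin{equation}\label{eq:noise}
\|W_i\phi(a)\|\leq\kappa\lambda\qquad\text{for all }a\notin\{a_t,\bar a_t:t\leq m,\ t\equiv i\}.
\end{equation}
\end{definition*}

\begin{lemma}[Admissibility]\label{lem:good}
The instance is admissible with probability $1-o(1)$. Every admissible instance has $\|W_i\|_F\leq2\lambda\sqrt N$ for each $i$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:good}. We can now prove the main result of this section.

\begin{theorem}[Hidden Path]\label{thm:path}
Suppose a randomized algorithm is given $a_0$ and makes at most $\eta N/4$ linear measurements of $W$ in at most $m-1$ rounds. Conditional on admissibility, it outputs $a_m$ with probability $o(1)$, uniformly over such algorithms.
\end{theorem}

\begin{proof}
Fix the algorithm's random choices and pad it to $m-1$ rounds. If its output is $\hat a$, add an $m$-th round that measures $W_m\phi(\hat a)$. By Lemma~\ref{lem:good}, it suffices to bound the probability that the addresses are regular and $\hat a=a_m$.

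We regard functionals of $W$ as vectors in $\R^{3\ell N}$ and write $P_Z$ for the orthogonal projection onto a subspace $Z$. Let $U_t$ be the span of the $\ell$ orthonormal functionals in the $t$-th constraint. Let $Q_k$ be the span of the measurements in the first $k$ rounds. Call index $j$ \emph{hidden at time $k$} if
\[
\tr\big(P_{U_j}P_{Z_{j,k}}\big)\leq\eta,\qquad\text{where }Z_{j,k}=Q_k+\sum_{t\neq j}U_t.
\]
The trace is nondecreasing in $k$. Also $\dim Z_{j,k}\leq\eta N/4+\ell(m+1)\leq\eta N/2$.

For a fixed subspace $Z$, the trace $\tr(P_{U_j}P_Z)$ is a sum of $\ell$ terms $\ip{\phi(a_j)}{P_l\phi(a_j)}$, where the $P_l$ are distinct diagonal blocks of $P_Z$. Their traces sum to at most $\dim Z$. Lemma~\ref{lem:frame} with $t=\eta/(2\ell)$ therefore gives
\begin{equation}\label{eq:indep}
\PP\big(\tr(P_{U_j}P_Z)>\eta\big)=O(d^{-r/2})
\end{equation}
whenever $Z$ is independent of $a_j$ and $\dim Z\leq\eta N/2$. In particular, all indices are hidden at time $0$ with probability $1-o(1)$.

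For $1\leq j\leq m$ and $0\leq k<m$, let $H$ be the event that $j-1$ and $j$ are hidden at time $k$. Let $X$ be the event that $j$ is not hidden at time $k+1$. We claim that
\begin{equation}\label{eq:jump}
\PP(\text{regular},\,H,\,X)=O(d^{1-r/4}).
\end{equation}
This implies the theorem. There are at most $d^{2q}$ pairs $(j,k)$, and $2q+1-r/4=-1$. Outside an event of probability $o(1)$, induction on $k$ then shows that every $j\geq k$ is hidden at time $k$. But if $\hat a=a_m$, then $U_m\subseteq Q_m$, so $m$ is not hidden at time $m$.

To prove \eqref{eq:jump}, let $\PP'$ be the law obtained by omitting constraints $j-1$ and $j$. No remaining constraint involves $a_j$. Under $\PP'$, the address $a_j$ is thus independent of $W$ and the other addresses jointly, and hence of $Z_{j,k+1}$. By \eqref{eq:indep},
\begin{equation}\label{eq:null}
\PP'(X)=O(d^{-r/2}).
\end{equation}

Now fix regular addresses. The events $H$ and $X$ are determined by the answers of the first $k$ rounds, since these answers determine $Q_{k+1}$. Put
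\[
Y=\big(W_{j-1}\phi(a_{j-1}),\,W_j\phi(a_j)\big),\qquad y^*=\lambda(y_{j-1},y_j).
\]
The $2\ell$ functionals in $Y$ are orthonormal because the two tables differ, and $\PP$ is $\PP'$ conditioned on $Y=y^*$. Under $\PP'$, given the first $i$ rounds, $Y$ is Gaussian with some mean $\nu_i$ and covariance $\Sigma_i$. Here $I-\Sigma_i$ is the compression to $U_{j-1}\oplus U_j$ of the projection onto $Q_i+\sum_{t\neq j-1,j}U_t$. On $H$ we therefore have $\tr(I-\Sigma_k)\leq2\eta$, so
\begin{equation}\label{eq:cov}
\tfrac12I\preceq(1-2\eta)I\preceq\Sigma_k\preceq\dots\preceq\Sigma_0\preceq I.
\end{equation}
We may assume $\Sigma_0\succeq I/2$, as otherwise $H$ is empty.

Given the past, the answers of a round and $Y$ are jointly Gaussian. Applying Bayes' rule in each round shows that, on $H$, the density of the first $k$ rounds of answers under $\PP$ relative to $\PP'$ is
\[
L=\frac{\mathcal N(y^*;\nu_k,\Sigma_k)}{\mathcal N(y^*;\nu_0,\Sigma_0)},
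\]
where $\mathcal N$ denotes the Gaussian density. Let $z=\Sigma_0^{-1}(y^*-\nu_0)$. By (R1) and (R3), $\|y^*-\nu_0\|\leq3\lambda$, so $\|z\|\leq6\lambda$. Using $\Sigma_k^{-1}\succeq\Sigma_0^{-1}$ and expanding the square, we obtain
\[
L\leq2^\ell\exp\ip{z}{\nu_k-\nu_0}\qquad\text{on }H.
\]
Under $\PP'$, the matrix $\Sigma_i$ is determined before round $i$, and $\nu_i-\nu_{i-1}$ is conditionally centered Gaussian with covariance $\Sigma_{i-1}-\Sigma_i$. Hence
\[
\exp\big(2\ip{z}{\nu_i-\nu_0}-2\ip{z}{(\Sigma_0-\Sigma_i)z}\big)
\]
is a martingale of mean one. Together with \eqref{eq:cov}, this yields
\[
\E'[L^2\mathbf 1_H]\leq4^\ell e^{4\eta\|z\|^2}\leq4^\ell e^{144\eta\lambda^2}=4^\ell d^2.
\]
Averaging over regular addresses, and applying Cauchy--Schwarz with \eqref{eq:null}, proves \eqref{eq:jump}.
\end{proof}

\section{Lower Bounds, Part II: A Smooth Landscape}\label{sec:land}

In this section, we turn the list into a smooth function on a torus of constant dimension. Three registers $s^0,s^1,s^2$ hold consecutive addresses, and a cyclic clock $\vartheta$ selects the table being read. Each table pulls one register toward the successor of the address in the previous register. We first define the energy that does this and then locate the stationary points. The instance is admissible throughout.

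Fix four smooth functions on $\R$, independent of $d$:
\begin{itemize}
\item $\iota$ is $6$-periodic, $|\iota|\leq3$, and $\iota(x)=x$ on $[-2,2]$;
\item $\omega\geq0$ is $6$-periodic, zero on $[-1,1]$, convex on $[-2,2]$, and at least $1$ for $2\leq|x|\leq3$;
\item $\rho$ is nondecreasing, zero on $(-\infty,1/3]$, and one on $[2/3,\infty)$;
\item $\psi$ is supported in $(-1/2,1/2)$, and $0\leq\psi(x)\leq e^{-x^2/q}$, with $\psi(x)=e^{-x^2/q}$ for $|x|\leq1/4$.
\end{itemize}
Since $\rho\geq0$ has bounded second derivative, Taylor's theorem gives $\rho'=O(\sqrt\rho)$.

A register takes values in $(\R/6\mathbb Z)^D$, represented in $[-3,3)^D$. The \emph{cell} of an address $a$ is the open cube of side $1/b$ centered at $a$. The cells are disjoint, and
\[
\Psi_a(s)=\prod_{l=1}^D\psi\big(b(s_l-a_l)\big)^q\leq e^{-b^2\|s-a\|^2}
\]
is supported in the cell of $a$. (In this product, $a_l$ is the $l$-th coordinate of $a$.) Applying $\iota$ coordinatewise, define
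\[
E_i(s,s')=1+\kappa\|z\|^2+\frac1\lambda\sum_{a\in\cA}\Psi_a(s)\ip{W_i\phi(a)}{(1,z)},\qquad z=\iota(s').
\]

\begin{lemma}[Well Structure]\label{lem:well}
Let $J_t(z)=-\ip{y_t}{(1,z)}$. Then $0.9\leq J_t\leq1.1$ on $[-3,3]^D$, and the following hold.
\begin{enumerate}
\item If $s$ lies in the cell of $a_t$, where $t\leq m$ and $t\equiv i$, then $E_i=\tilde E_t-\epsilon t$, where
\[
\tilde E_t(s,s')=(1-\Psi_{a_t}(s))J_t(z)+\kappa\|z-a_{t+1}\|^2\in[0,2].
\]
For all other $s$, we have $E_i\geq1/2$.
\item If $\|s-a_t\|<1/(4b)$ and $s'\in(-2,2)^D$, then the derivative of $\tilde E_t$ at $(s,s')$ along $(s-a_t,s'-a_{t+1})$ is at least $\tilde E_t(s,s')$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:record}, $J_t(z)=1+\epsilon t-\kappa\|a_{t+1}\|^2+2\kappa\ip{a_{t+1}}{z}$. This gives the bounds on $J_t$, since $\kappa D=0.01$.

In the cell of $a_t$, the constraint \eqref{eq:constraint} gives $E_i=1+\kappa\|z\|^2-\Psi_{a_t}J_t$, which rearranges to the stated formula. In the cell of $\bar a_t$ the last term changes sign, so $E_i\geq1$. Elsewhere, \eqref{eq:noise} gives $E_i\geq1+\kappa\|z\|^2-\kappa\sqrt{1+\|z\|^2}\geq1-\kappa$.

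For the second item, put $x=b^2\|s-a_t\|^2<1/16$, so that $\Psi_{a_t}=e^{-x}$ and $z=s'$. The derivative is
\[
2xe^{-x}J_t+2\kappa(1-e^{-x})\ip{a_{t+1}}{z-a_{t+1}}+2\kappa\|z-a_{t+1}\|^2.
\]
The claim follows from $2xe^{-x}\geq\frac32(1-e^{-x})$ and $2\kappa|\ip{a_{t+1}}{z-a_{t+1}}|\leq0.08\leq J_t/2$.
\end{proof}

We now define the landscape on $\mathbb T=(\R/6\mathbb Z)^{3D+1}$. Write $\bs=(s^0,s^1,s^2,\vartheta)$, with register indices read modulo $3$. Let $\Omega(\bs)$ be the sum of $\omega$ over the $3D$ register coordinates. For $\vartheta=i+\xi$ with $i\in\mathbb Z$ and $\xi\in[0,1]$, set
\begin{equation}\label{eq:f}
f(\bs)=\Omega(\bs)+(1-\rho(\xi))E_i(s^i,s^{i+1})+\rho(\xi)E_{i+1}(s^{i+1},s^{i+2})+\epsilon(\rho(\xi)-\xi).
\end{equation}
On both sides of an integer $i$ this equals $\Omega+E_i-\epsilon(\vartheta-i)$, so $f$ is smooth. The starting point is $\bs_0=(a_0,a_1,0,0)$. There $f=0$ and $\partial_\vartheta f=-\epsilon$.

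\begin{proposition}[Stationarity Reveals the Endpoint]\label{prop:land}
If $f(\bs)\leq\epsilon$ and $\|\nabla f(\bs)\|\leq\epsilon^3$, then the register $s^m$ lies in the cell of $a_m$.
\end{proposition}

\begin{proof}
Let $A=E_i(s^i,s^{i+1})$ and $B=E_{i+1}(s^{i+1},s^{i+2})$, and abbreviate $\rho=\rho(\xi)$. Both energies are at least $-\epsilon m$, so $\Omega\leq\epsilon(m+2)<1$. All register coordinates therefore lie in $(-2,2)$. We have
\[
f=\Omega+A+\rho\,(B-A+\epsilon)-\epsilon\xi,\qquad\partial_\vartheta f=\rho'\,(B-A+\epsilon)-\epsilon.
\]
The gradient bound forces
\begin{equation}\label{eq:clock}
\rho'\,(B-A+\epsilon)\geq\epsilon/2.
\end{equation}
Hence $B-A+\epsilon>0$, and so $A\leq f+\epsilon\leq2\epsilon$. By Lemma~\ref{lem:well}, $s^i$ lies in the cell of some $a_t$ with $t\leq m$ and $t\equiv i$, and $\tilde A:=A+\epsilon t\leq1/N$. Thus $1-\Psi_{a_t}(s^i)\leq2/N$ and $\|s^{i+1}-a_{t+1}\|^2\leq1/(\kappa N)$. Since $N=b^{4p}$, both $\|s^i-a_t\|$ and $\|s^{i+1}-a_{t+1}\|$ are less than $1/(4b)$.

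It remains to exclude $t<m$. In that case Lemma~\ref{lem:well} also applies to $B$, and $\tilde B:=B+\epsilon(t+1)\in[0,2]$. Since $B-A+\epsilon=\tilde B-\tilde A\leq\tilde B$, inequality \eqref{eq:clock} gives $\rho'\tilde B\geq\epsilon/2$.

Differentiate $f$ along the vector with register components $s^i-a_t$, $s^{i+1}-a_{t+1}$, $s^{i+2}-a_{t+2}$ and clock component zero. Its norm is $O(1)$. The contribution of $\Omega$ is nonnegative by convexity, and that of the energies is at least $(1-\rho)\tilde A+\rho\tilde B$. Therefore $\rho\tilde B=O(\epsilon^3)$, and
\[
\epsilon/2\leq\rho'\tilde B=O\big(\sqrt\rho\,\tilde B\big)=O\Big(\sqrt{\rho\tilde B}\Big)=O(\epsilon^{3/2}).
\]
This is false for large $d$.
\end{proof}

\section{Lower Bounds, Part III: Polynomial Models}\label{sec:poly}

In this section, we convert the landscape into a model and prove the main theorem. We first represent $f$ by a polynomial of degree $2p$ in $O(d)$ variables. We then halve the degree at the price of squaring the dimension. This loses nothing, because $N=d^{2p}=(d^2)^p$. Both steps confine the variables to a submanifold by a penalty, and both use the following lemma, proved in Appendix~\ref{app:penalty}.

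\begin{lemma}[Penalty Transfer]\label{lem:penalty}
Let $K\geq0$ and $P$ be polynomials, and let $Z=K^{-1}(0)$ be a compact submanifold contained in a ball $\mathcal B$. Suppose $B\geq2$ bounds $|P|$, $\|\nabla P\|$, $\|\nabla^2P\|$ and $\|\nabla^3K\|$ on $\mathcal B$, and that
\begin{equation}\label{eq:growth}
\dist(x,Z)^2\leq BK(x)\qquad\text{whenever }K(x)\leq1/B.
\end{equation}
Let $x_0\in Z$, $0<\delta\leq1$, $0<\tau\leq\delta B^{-10}$, and $F=K+\tau P$. If $x\in\mathcal B$ and $F(x)\leq F(x_0)+\tau\delta$, then $\dist(x,Z)\leq B^{-2}$. If also $\|\nabla F(x)\|\leq\tau\delta$, then every nearest point $z\in Z$ satisfies $P(z)\leq P(x_0)+2\delta$, and the component of $\nabla P(z)$ tangent to $Z$ has norm at most $2\delta$.
\end{lemma}

\subsection{A Polynomial of Degree $2p$}

\begin{lemma}[Polynomial Representation]\label{lem:circuit}
There are an integer $k=O(d)$, an embedding $z:\mathbb T\to\R^k$ with image $Z_1$ in the ball of radius $1/4$, and a quartic $K_1\geq0$ with zero set $Z_1$, all independent of the instance, with the following properties.
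\begin{enumerate}
\item There is a polynomial $P_W$ of degree at most $2p$, whose coefficients are fixed affine functions of $W$, such that $P_W\circ z-f$ and its gradient are bounded by $\epsilon^3/2$ on every admissible instance.
\item The derivative of $z$ and the coefficients of $K_1$ and $P_W$ are polynomially bounded, uniformly over admissible instances. Moreover, $K_1$ satisfies \eqref{eq:growth} with a polynomially bounded $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_j(s)=\sum_a\Psi_a(s)^{1/q}u_j(a)\in\R^d$. Since the cells are disjoint, $V_1(s)\otimes\dots\otimes V_q(s)=\sqrt N\sum_a\Psi_a(s)\phi(a)$. Writing $W_{i,l}$ for the $l$-th row of $W_i$, we can express \eqref{eq:f} as
\begin{equation}\label{eq:factor}
f(\bs)=F_0(\bs)+\frac1{\lambda\sqrt N}\sum_{i=0}^2\sum_{l=1}^\ell\big\langle W_{i,l},\,\big(F_{i,l}(\bs)V_1(s^i)\big)\otimes V_2(s^i)\otimes\dots\otimes V_q(s^i)\big\rangle.
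\end{equation}
The functions $F_0,F_{i,l}$ do not depend on the instance, and their derivatives of each order are bounded independently of $d$. A character factors over the $D$ coordinates of an address. Each entry of $V_j$ is therefore a product of $D$ univariate periodic functions of the form $\sum_{\nu=0}^{b-1}\pm\psi(bx-\nu)$.

Truncate the Fourier series of each univariate factor at degree $d$. Its $h$-th derivative is $O_h(d^{h/2})$, so the $C^1$ error is $O_h(d^{2-h/2})$ for every $h\geq3$. Truncate the Fourier series of $F_0$ and $F_{i,l}$ at degree $\lfloor d^{1/(3D+1)}\rfloor$ in each variable. These errors also decay faster than every power of $d$. By Lemma~\ref{lem:good}, the resulting function $\tilde f$ is within $\epsilon^3/2$ of $f$ in value and gradient. Only $O(d)$ Fourier monomials occur in the truncations.

We introduce variables in the following order, storing a complex number as two real ones:
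\begin{enumerate}
\item[(a)] the inputs $\zeta_e=\exp(2\pi\mathrm i\,\bs_e/6)$, one for each coordinate of $\mathbb T$;
\item[(b)] the other monomials, each obtained by multiplying an earlier monomial, or $1$, by an input or its conjugate;
\item[(c)] the truncated functions, which are affine in the monomials;
\item[(d)] the successive products that form the entries of the truncated $V_j(s^i)$ and $F_{i,l}V_1(s^i)$.
\end{enumerate}
There are $O(d)$ variables. Their values define the embedding $z$, and \eqref{eq:factor} expresses $\tilde f$ as a polynomial $P_W$ of degree $q=2p$ in them. Each non-input variable $z_g$ equals a polynomial $\pi_g$ of degree at most two in earlier variables. Set
\[
K_1=\sum_e(|\zeta_e|^2-1)^2+\sum_g|z_g-\pi_g|^2.
\]
Its zero set is $z(\mathbb T)$. All coefficients are polynomially bounded. So are $z$ and its derivative, because the entries of $z$ are products of $O(1)$ monomials and truncated functions.

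To check \eqref{eq:growth}, suppose $K_1=\sigma^2\leq d^{-2}$ at some point. Each input is within $\sigma$ of the unit circle, and rounding the inputs to the circle defines $\bs\in\mathbb T$. Compare the point with $z(\bs)$. A step of type (b) turns an error $e$ into an error of at most $(1+\sigma)e+2\sigma$. There are $O(d)$ such steps, so all monomials have error $O(d\sigma)$. Steps (c) and (d) form $O(1)$ layers, each of which amplifies errors by a polynomially bounded factor. Hence the point is within $d^{O(1)}\sigma$ of $z(\bs)$.

Finally, divide all variables by one polynomially bounded factor to place $Z_1$ in the ball of radius $1/4$. This preserves the other properties.
\end{proof}

Choose a polynomially bounded $B_1\geq2$ that bounds the derivative of $z$ and satisfies the hypotheses of Lemma~\ref{lem:penalty} for $(K_1,P_W)$ on the unit ball, for all admissible instances. Define
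\[
\delta_1=\frac{\epsilon^3}{4B_1},\qquad\tau_1=\delta_1B_1^{-10},\qquad G=K_1+\tau_1P_W.
\]

\subsection{Halving the Degree}

For $p=3$, the only quartic term available is the isotropic regularizer, so the second penalty must have a special form. Assume $n\geq(k+1)+(k+1)^2$. Write $x=(u,Y)\in\R^{k+1}\times\R^{n-k-1}$, and regard the $(k+1)\times(k+1)$ matrices as a coordinate subspace of the second factor. Set
\[
K_2(x)=\tfrac14\|x\|^4-\tfrac32\ip{Y}{uu^\top}+\tfrac34.
\]

\begin{lemma}[Isotropic Penalty]\label{lem:veronese}
The polynomial $K_2$ is nonnegative, with zero set $Z_2=\{(\sqrt2\,w,ww^\top):\|w\|=1\}$. It satisfies \eqref{eq:growth} with an absolute constant. Moreover, $K_2(x)\geq c_0\|x\|^4$ for $\|x\|\geq2$, with an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Write $u=a\hat u$ and $Y=y\hat Y$ with $a,y\geq0$ and unit vectors $\hat u,\hat Y$. Then
\[
K_2=\chi(a,y)+\tfrac34a^2y\,\|\hat Y-\hat u\hat u^\top\|_F^2,\qquad\chi(a,y)=\tfrac14(a^2+y^2)^2-\tfrac32a^2y+\tfrac34.
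\]
If $a^2+y^2=3t^2$ with $t\geq0$, then $a^2y\leq2t^3$, with equality only at $(\sqrt2t,t)$. Hence $\chi\geq\frac34(t-1)^2(3t^2+2t+1)$. This gives nonnegativity, the zero set, and the bound for $\|x\|\geq2$. At its only zero $(\sqrt2,1)$ in the quadrant, $\chi$ has the positive definite Hessian $\left(\begin{smallmatrix}4&-\sqrt2\\-\sqrt2&5\end{smallmatrix}\right)$. When $K_2$ is below an absolute constant, $|a-\sqrt2|$, $|y-1|$ and $\|\hat Y-\hat u\hat u^\top\|_F$ are therefore all $O(\sqrt{K_2})$. This proves \eqref{eq:growth}.
\end{proof}

Regard $G$ as a polynomial in the first $k$ coordinates of $w\in\R^{k+1}$. In each monomial, pair the factors by a fixed rule. Replace each pair $w_iw_j$ by $Y_{ij}$ and any leftover factor $w_i$ by $u_i/\sqrt2$. This gives a polynomial $\hat G$ on $\R^n$ of degree at most $p$ that agrees with $G$ on $Z_2$. Its coefficients are affine in $W$.

From now on $n=O(d^2)$. Choose a polynomially bounded $B_2$ that satisfies the hypotheses of Lemma~\ref{lem:penalty} for $(K_2,\hat G)$ on the ball of radius $2$, and such that $|\hat G(x)|\leq B_2\|x\|^p$ for $\|x\|\geq1$, for all admissible instances. Let $\delta_2=\tau_1\delta_1/6$. Let $x_0\in Z_2$ correspond to the unit vector $w$ whose first $k$ coordinates are $z(\bs_0)$ and whose last coordinate is positive. Note that $\|x_0\|=\sqrt3$.

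\begin{proposition}[Decoding]\label{prop:decode}
Let $0<\tau\leq\delta_2B_2^{-10}$ and $F=K_2+\tau\hat G$. There is a map from $\R^n$ to $\cA$, independent of the instance, that on admissible instances returns $a_m$ at every $x$ satisfying
\begin{equation}\label{eq:decode}
\|x\|\leq2,\qquad F(x)\leq F(x_0),\qquad\|\nabla F(x)\|\leq\tau\delta_2.
\end{equation}
The point $x_0$ does not satisfy \eqref{eq:decode}.
\end{proposition}

\begin{proof}
Project $x$ to a nearest point of $Z_2$, and let $z'$ be the first $k$ coordinates of the corresponding $w$. Lemma~\ref{lem:penalty} gives $G(z')\leq G(z(\bs_0))+2\delta_2$ and bounds the tangential gradient of $\hat G$ there by $2\delta_2$.

The first conclusion of Lemma~\ref{lem:penalty}, now applied to $G=K_1+\tau_1P_W$, gives $\|z'\|\leq1/4+B_1^{-2}\leq1/2$. In this region, $z'$ is a local coordinate on $Z_2$, and the parametrization has derivative of norm at most $4/\sqrt3<3$. Hence $\|\nabla G(z')\|\leq6\delta_2=\tau_1\delta_1$.

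Project $z'$ to a nearest point $z(\bs)$ of $Z_1$. The second conclusion of Lemma~\ref{lem:penalty}, together with Lemma~\ref{lem:circuit}, gives
\[
f(\bs)\leq2\delta_1+\epsilon^3\leq\epsilon,\qquad\|\nabla f(\bs)\|\leq2B_1\delta_1+\epsilon^3/2=\epsilon^3.
\]
By Proposition~\ref{prop:land}, the cell containing $s^m$ identifies $a_m$. Neither projection depends on the instance. If $x=x_0$, the projections give $\bs=\bs_0$, which is impossible because $\|\nabla f(\bs_0)\|\geq\epsilon$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Subproblem Lower Bound]\label{thm:main}
For every $p\geq3$ there are constants $c,C,n_0>0$ with the following property. Let $n\geq n_0$ and $1/n\leq\alpha\leq n$, and suppose that
\[
0<\theta\leq n\alpha\quad\text{if }p\geq4,\qquad\qquad0<\theta\leq n^{-C}\alpha\quad\text{if }p=3.
\]
Then there is a distribution on $C$-scaled models on $\R^n$ such that every randomized solver that makes at most $cn^p$ measurements in at most $cn^p/\log^3n$ rounds has probability at most $1/10$ of returning a vector $v$ with
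\begin{equation}\label{eq:relaxed}
M(v)\leq0\qquad\text{and}\qquad\|\nabla M(v)\|\leq\theta\|v\|^p+n^{-C}.
\end{equation}
\end{theorem}

\begin{proof}
Since $k=O(d)$, we can choose $b$ so that $(k+1)+(k+1)^2\leq n$ and $d=\Theta(\sqrt n)$. Then $N=\Theta(n^p)$. Draw an instance conditioned on admissibility. Let $\tau=n^{-C_1}$, with $C_1$ large enough for Proposition~\ref{prop:decode} and for the estimates below. Define
\[
\bar M(v)=F(x_0+v)-F(x_0)+\begin{cases}0,&p=3,\\[2pt]\frac{\bar\alpha}{p+1}\|v\|^{p+1},&p\geq4,\end{cases}
\qquad
\bar\alpha=\begin{cases}1,&p=3,\\ \tau^{1+1/(p-3)},&p\geq4.\end{cases}
\]
This is a model with regularization weight $\bar\alpha$. For $p\geq4$ the reason is that $F$ has degree at most $p$. For $p=3$ it is that $\|x_0+v\|^4-\|v\|^4$ is cubic in $v$.

We first show that $\bar M(v)\leq0$ forces $x=x_0+v$ to have norm at most $2$. Suppose $\|x\|>2$. Then $\|v\|\geq\|x\|/8$ and $\tau|\hat G(x)-\hat G(x_0)|\leq2\tau B_2\|x\|^p$. For $p=3$, this is less than $c_0\|x\|^4\leq K_2(x)$, so $\bar M(v)>0$. For $p\geq4$, the penalty and regularizer together are at least a constant times
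\[
\|x\|^4+\bar\alpha\|x\|^{p+1}\geq\bar\alpha^{(p-4)/(p-3)}\|x\|^p=\tau^{1-1/(p-3)^2}\|x\|^p,
\]
by the weighted AM--GM inequality. For large $C_1$, we again get $\bar M(v)>0$.

Next, suppose that
\begin{equation}\label{eq:barred}
\bar M(v)\leq0,\qquad\|\nabla\bar M(v)\|\leq\frac{\bar\alpha\theta}{\alpha}\|v\|^p+\frac{\tau\delta_2}2.
\end{equation}
Then $\|x\|\leq2$, $\|v\|\leq4$, and $F(x)\leq F(x_0)$. Moreover, $\|\nabla F(x)\|-\tau\delta_2/2$ is at most $4^p(n+1)\bar\alpha$ if $p\geq4$, and at most $64n^{-C}$ if $p=3$. The first quantity is at most $\tau\delta_2/2$ for large $C_1$. So is the second, if $C$ is then chosen large. Thus \eqref{eq:barred} implies \eqref{eq:decode}.

We now rescale. Let $\varrho=n^{-C_2}$ and
\[
M(v)=\frac{\alpha}{\bar\alpha}\varrho^{p+1}\bar M(v/\varrho).
\]
This model has weight $\alpha$. Its $j$-th tensor is $(\alpha/\bar\alpha)\varrho^{p+1-j}$ times that of $\bar M$, which is polynomially bounded. Hence $\|T_j\|_F\leq1$ for large $C_2$. Choose $C$ last, so that also $(\bar\alpha/\alpha)\varrho^{-p}n^{-C}\leq\tau\delta_2/2$. Then \eqref{eq:relaxed} for $v$ implies \eqref{eq:barred} for $v/\varrho$. By Proposition~\ref{prop:decode}, every such $v$ reveals $a_m$, and $v=0$ fails \eqref{eq:relaxed}. The latter fact means that $\|T_1\|>n^{-C}$, so $M$ is $C$-scaled.

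Finally, we simulate a solver in the setting of Theorem~\ref{thm:path}. Given $a_0$, one round of $\ell$ measurements reads $y_0$, and hence $a_1$ and $x_0$. After this, the tensors of $M$ are known affine functions of $W$. Each measurement of the model thus costs one measurement of $W$. For small $c$, the simulation uses at most $\eta N/4$ measurements and $m-1$ rounds. Its success probability is therefore $o(1)$.
\end{proof}

\begin{corollary}[Tight Query Complexity]\label{cor:tight}
Under the hypotheses of Theorem~\ref{thm:main}, consider solvers that find an acceptable step with probability at least $1/2$ on every $C$-scaled model.
\begin{enumerate}
\item The optimal worst-case number of products is $\Theta(n^{p-1})$.
\item If a query returns all derivatives of $M$ through order $j$ at a chosen point, where $1\leq j\leq p-1$, the optimal worst-case number of queries is $\Theta(n^{p-j})$.
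\end{enumerate}
\end{corollary}

\begin{proof}
A product is a round of $n$ measurements, and a derivative query is a round of $O(n^j)$ measurements. Since $n^{p-1}\leq n^p/\log^3n$ for large $n$, Theorem~\ref{thm:main} gives the lower bounds.

For the upper bounds, recover the model and minimize it. Products with coordinate vectors recover all tensors at cost $O(n^{p-1})$. The $j$-th partial derivatives of the Taylor part have degree at most $p-j$, so they can be interpolated from $O(n^{p-j})$ points. One query at the origin gives the remaining coefficients.
\end{proof}

The framework of \cite{GL} applies the third-order tensor once to each unordered pair of basis vectors, so it uses $O(n^2)$ products. For $\theta/\alpha\leq n^{-C}$, no choice of subspaces, restarts or inner solver improves this worst-case order.

\section{Upper Bounds: The $p=3$ Subproblem at Moderate Tolerance}\label{sec:upper}

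In this section, we show that the restriction on $\theta/\alpha$ for $p=3$ cannot be dropped. We first give a local step at a prescribed scale $h$, and then a rule for choosing scales. The local step reuses one Hessian as a preconditioner, as Nesterov does for convex models \cite{Nes21}. When it fails to converge, it extracts a descent direction, in the spirit of \cite{Guilty}. The notation of this section is independent of Sections~\ref{sec:path}--\ref{sec:poly}.

\begin{lemma}[Local Step]\label{lem:local}
Let $p=3$ and $\alpha=1$. Given $x\in\R^n$ and $h>0$, we can use $O(n+\log(2+\|\nabla^2M(x)\|/h^2))$ products to find $x'$ together with one of the following guarantees.
\begin{enumerate}
\item[(A)] $M(x')\leq M(x)-c_1h^4$, where $c_1>0$ is an absolute constant.
\item[(B)] $M(x')\leq M(x)$, $\|x'-x\|\leq h$ and $\|\nabla M(x')\|\leq h^3$. In addition, every $y$ that minimizes $M$ on a line through $x$ satisfies
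\begin{equation}\label{eq:line}
M(x)-M(y)\leq\|y-x\|^4+h^4.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
\varphi(u)=\frac{M(x+hu)-M(x)}{h^4}=\ip gu+\tfrac12\ip u{Hu}+\tfrac16T[u,u,u]+\tfrac14\|u\|^4.
\]
We read $g$ and $H$ with $O(n)$ products. Each vector $T[a,b,\cdot\,]$ costs one more. We repeatedly use that $\min\{\varphi(u),\varphi(-u)\}$ is the even part of $\varphi(u)$ minus the absolute value of its odd part.

If $H$ has a unit eigenvector with eigenvalue below $-1$, its even part is below $-1/4$, which gives (A). Otherwise $A=H+2I\succeq I$. Let $|u|^2=\ip u{Au}$ and $|w|_*^2=\ip w{A^{-1}w}$. For $|u|\leq1$, the even part is at most $|u|^2$. Put $\delta=10^{-3}$ and $\gamma=|g|_*$.

Suppose $\gamma>\delta$, and let $o(t)$ be the odd part at $tA^{-1}g/\gamma$. Then $8o(t/2)-o(t)=3\gamma t$, so $|o(t)|$ or $|o(t/2)|$ is at least $\delta t/3$. Taking $t=\delta/6$ gives a decrease of at least $\delta^2/36$, and hence (A).

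Now suppose $\gamma\leq\delta$. Any pair $a,b$ that violates
\begin{equation}\label{eq:test}
|T[a,b,\cdot\,]|_*\leq81\,|a|\,|b|
\end{equation}
also gives (A). To see this, set $c=A^{-1}T[a,b,\cdot\,]$ and normalize $a,b,c$ in $|\cdot|$, so that $T[a,b,c]>81$. By polarization, one of the vectors $u=(\pm a\pm b\pm c)/3$ has $|T[u,u,u]|>18$. Its odd part exceeds $2$ in absolute value, and its even part is at most $1$.

Starting from $u_0=0$, iterate
\[
u_{i+1}=-A^{-1}\big(g+\tfrac12T[u_i,u_i,\cdot\,]+\|u_i\|^2u_i\big).
\]
At each step $i\geq1$, test \eqref{eq:test} on $(u_i,u_i)$ and $(u_i+u_{i-1},u_i-u_{i-1})$. We may assume that all tests pass. While the iterates satisfy $|u_i|\leq2\delta$, we have
\[
|u_{i+1}-u_i|\leq(162\delta+12\delta^2)|u_i-u_{i-1}|\leq\tfrac15|u_i-u_{i-1}|.
\]
Since $|u_1|=\gamma$, induction gives $|u_i-u_1|\leq\gamma/4$, $|u_i|\leq2\gamma$ and $|u_{i+1}-u_i|\leq5^{-i}\gamma$ for all $i\geq1$. It follows that
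\[
\varphi(u_i)\leq\tfrac12|u_i-u_1|^2-\tfrac12\gamma^2+108\gamma^3+4\gamma^4\leq0.
\]
Also $\nabla\varphi(u_i)=A(u_i-u_{i+1})-2u_i$ has norm at most $\|A\|^{1/2}5^{-i}\delta+4\delta$. This is at most $1$ after $O(\log(2+\|H\|))$ steps, and we take $x'=x+hu_i$.

For \eqref{eq:line}, write $y=x+hu$, so that $\ip{\nabla\varphi(u)}u=0$. Eliminating the cubic term gives
\[
-\varphi(u)=\tfrac1{12}\|u\|^4+\tfrac13\|u\|^2-\tfrac23\ip gu-\tfrac16|u|^2\leq\tfrac1{12}\|u\|^4+\tfrac13\|u\|^2+\tfrac23\gamma^2\leq\|u\|^4+1.\qedhere
\]
\end{proof}

\begin{theorem}[Third-Order Upper Bound]\label{thm:upper}
Let $p=3$ and $\alpha,\theta>0$. Suppose a number $L\geq2$ is given with $\|T_j\|_F\leq L\alpha$ for all $j$ and $\|T_1\|\geq\alpha/L$. Put $\beta=\min\{1,\theta/\alpha\}$ and $\mathcal L=\log(L/\beta)$. A deterministic solver finds an acceptable step with
\[
O\big(\beta^{-4/3}\mathcal L\,(n+\mathcal L)\big)
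\]
products. In particular, $O(n\log n)$ products suffice for $C$-scaled models when $1/n\leq\alpha\leq n$ and $C$ and $\theta/\alpha$ are fixed.
\end{theorem}

\begin{proof}
Divide $M$ by $\alpha$. It suffices to find a step that is acceptable with weight $1$ and tolerance $\beta$. On $\{M\leq0\}$, which will contain all iterates, we have $\|x\|=O(L)$, $|M|=O(L^4)$ and $\|\nabla^2M\|=O(L^2)$. If outcome (B) occurs with
\begin{equation}\label{eq:stop}
h\leq\tfrac12\beta^{1/3}\|x\|,
\end{equation}
then $\|x'\|\geq\|x\|/2$ and $h^3\leq\beta\|x'\|^3$. In that case $x'$ is acceptable and we stop.

\emph{First phase.} Start with $x=0$ and $h=L$, and take local steps. After (A), replace $x$ by $x'$. After (B) without \eqref{eq:stop}, keep $x$, record $(\bar x,\bar h)=(x,h)$, and halve $h$. With each record set $R=2\beta^{-1/3}\bar h$, so that $\|\bar x\|<R$. End the phase as soon as $M(\bar x)-M(x)\geq32R^4$ for the latest record.

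The first scale takes $O(1)$ steps because $|M|=O(L^4)$. Each later scale takes $O(R^4/\bar h^4)=O(\beta^{-4/3})$ steps. Each record comes with a point $x'$ such that $\|x'\|\leq2R$ and $\|\nabla M(x')\|\leq R^3$. If $R\leq1$, this implies $1/L\leq\|\nabla M(0)\|=O(LR)$. Hence every record has $\bar h=\Omega(\beta^{1/3}L^{-2})$, and there are $O(\mathcal L)$ scales.

\emph{Second phase.} Keep the last record fixed and repeat the following. Replace $x$ by a minimizer of $M$ on the line through $\bar x$ and $x$, which costs $O(1)$ products. Then take a local step with $h=\frac12\beta^{1/3}\|x\|$. Outcome (B) ends the algorithm, and after (A) we replace $x$ by $x'$.

Let $\Delta=M(\bar x)-M(x)\geq32R^4$ just after a line minimization. By \eqref{eq:line} at the recorded pair, $\|x-\bar x\|^4\geq\Delta/2\geq16R^4$. Thus $\|x\|\geq\|x-\bar x\|/2\geq\max\{R,\Delta^{1/4}/3\}$. Consequently $h\geq\bar h$, and outcome (A) multiplies $\Delta$ by at least $1+\Omega(\beta^{4/3})$. Since $\Delta=O(L^4)$, this phase takes $O(\beta^{-4/3}\mathcal L)$ steps.

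In both phases $h=\Omega(\beta^{1/3}L^{-2})$, so every local step costs $O(n+\mathcal L)$ products.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

From order four onward, the local acceptance test of adaptive regularization can require as many products, up to a constant, as reading the entire model. At order three this remains true at sufficiently small inverse-polynomial tolerance. At constant tolerance, a nearly linear number of products suffices for polynomially scaled third-order models. Several questions remain.
\begin{itemize}
\item \textit{The transition at order three}: For polynomially scaled models, Theorem~\ref{thm:upper} is subquadratic when $\theta/\alpha\geq n^{-a}$ with $a<3/4$. Theorem~\ref{thm:main} needs a much larger exponent. Where does the complexity become quadratic?
\item \textit{Structured tensors}: Our hard tensors have $\Theta(n^p)$ free parameters. The theorem does not constrain structured families, such as the models arising from the Brockett cost in \cite{GL}.
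\item \textit{Other acceptance tests}: For $p\geq4$, can \eqref{eq:accept} be replaced by a test that keeps the optimal iteration count of $p$-RAR and can always be met with $o(n^{p-1})$ products?
\end{itemize}

\appendix

\section{Appendix to Section~\ref{sec:path}}

\subsection{Proof of Address Tensors (Lemma~\ref{lem:frame})}\label{app:frame}

For $i\leq q$ and $j\leq d$, choose a bit vector $c_{ij}$ whose first bit is $1$ if $i=1$ and $0$ otherwise, and whose other bits are independent and uniform. Let the $j$-th entry of $u_i(a)$ be $(-1)^{c_{ij}\cdot a}$, and let $\bar a$ be $a$ with its first bit flipped. Then $\phi(\bar a)=-\phi(a)$.

If $a'\notin\{a,\bar a\}$, then $\ip{u_1(a)}{u_1(a')}$ is a sum of $d$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $d^{3/4}$ with probability at most $2e^{-\sqrt d/2}$. Also, the probability that some nonempty set of at most $2qr$ of the $c_{ij}$ sums to zero is at most $2(qd)^{2qr}/|\cA|=o(1)$. By a union bound, we can fix the $c_{ij}$ so that none of these events occurs. This proves the first item. For uniform $a$, any $2qr$ of the $qd$ signs are now independent and uniform, which proves the second.

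For the third, view $X=\ip{\phi}{P\phi}-\tr P/N$ as a polynomial of degree at most $2q$ in these signs. Since $X^r$ has degree at most $2qr$, we may compute $\E X^r$ with fully independent signs. Conditional on all blocks except $u_i$, the variable $\ip\phi{P\phi}$ equals $\ip{u_i}{Bu_i}/d$ for a $d\times d$ matrix $0\preceq B\preceq I$. Its conditional variance is at most $2\|B\|_F^2/d^2\leq2/d$. The Efron--Stein inequality bounds the variance by the sum of these expected conditional variances, so $\E X^2\leq2q/d$.

Hypercontractivity states that a polynomial $X$ of degree at most $h$ in independent uniform signs satisfies $\|X\|_{L^r}\leq(r-1)^{h/2}\|X\|_{L^2}$ for $r\geq2$ \cite[Theorem~9.21]{OD}. Thus $\E X^r=O(d^{-r/2})$. Since $r$ is even, Markov's inequality finishes the proof.\qed

\subsection{Proof of Admissibility (Lemma~\ref{lem:good})}\label{app:good}

Condition (R1) fails with probability $O(m^2/|\cA|)$. For $a\in\cA$, let
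\[
\Gamma(a)=\sum_{t=0}^m\ip{\phi(a_t)}{\phi(a)}^2\,\mathbf 1[a_t\notin\{a,\bar a\}].
\]
By Lemma~\ref{lem:frame}, the summands are independent and lie in $[0,d^{-1/2}]$, and $\E\Gamma(a)\leq2/\log^3N$. Chernoff's inequality and a union bound give
\begin{equation}\label{eq:Gamma}
\max_a\Gamma(a)\leq4/\log^3N,
\end{equation}
except with probability $|\cA|\exp(-\Omega(\sqrt d/\log^3N))$.

For (R2) we use \cite[Theorem~5.62]{Ver} in the following form. If $\Phi$ has $2\leq h\leq N$ independent unit columns $\phi_t\in\R^N$ with $\E\phi_t\phi_t^\top=I/N$, then
\[
\E\|\Phi^\top\Phi-I\|=O\bigg(\Big(\log h\cdot\E\max_t\sum_{t'\neq t}\ip{\phi_t}{\phi_{t'}}^2\Big)^{1/2}\bigg).
\]
For our columns, the maximum is at most $4/\log^3N$ when (R1) and \eqref{eq:Gamma} hold, and it is always at most $m$. Since $m^3/|\cA|\leq1/N$, its expectation is $O(1/\log^3N)$. By Markov's inequality, (R2) fails with probability $O(1/\log N)$.

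For (R3) we use a random-sign argument familiar from compressed sensing \cite{CR}. Fix $S$ and $a$. Condition on $a_t$ for $t\notin S$ and on the unordered pairs $\{a_t,\bar a_t\}$ for $t\in S$. This determines whether (R1), (R2), \eqref{eq:Gamma} and $a\notin\{a_t,\bar a_t:t\in S\}$ hold, and we assume that they do. It also fixes $y_t$ for $t\in S$, because $t+1\notin S$. The remaining randomness multiplies the columns of $\Phi_S$, and hence the entries of $\gamma$ in \eqref{eq:mean}, by independent uniform signs. Moreover, $\|\gamma\|^2\leq4\Gamma(a)\leq16/\log^3N$. Hoeffding's inequality in each of the $\ell$ coordinates shows that $\|\mu_S(a)\|>\kappa/2$ has probability $\exp(-\Omega(\log^3N))$. There are polynomially many pairs $(S,a)$, so the addresses are regular with probability $1-o(1)$.

Given regular addresses, each vector $W_i\phi(a)$ in \eqref{eq:noise} is Gaussian, with mean of norm at most $\kappa\lambda/2$ and covariance at most $I$. Thus \eqref{eq:noise} fails with probability at most $6\ell|\cA|e^{-\kappa^2\lambda^2/(8\ell)}=6\ell d^{-D/2}$.

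Finally, an admissible instance has $\|W_i\phi(a)\|\leq2\lambda$ for every $a$. Averaging over $a$ gives $\|W_i\|_F^2=N\,\E_a\|W_i\phi(a)\|^2\leq4\lambda^2N$.\qed

\section{Appendix to Section~\ref{sec:poly}}

\subsection{Proof of Penalty Transfer (Lemma~\ref{lem:penalty})}\label{app:penalty}

Let $z$ be a nearest point of $Z$ and $e=\|x-z\|$. The value condition gives $K(x)\leq3B\tau\leq1/B$. By \eqref{eq:growth}, $e^2\leq3B^2\tau\leq B^{-4}$, which is the first claim.

Both $K$ and $\nabla K$ vanish on $Z$. Expanding them at $z$ gives
\[
\ip{\nabla K(x)}{x-z}\geq2K(x)-Be^3\geq e^2/B.
\]
The gradient condition gives $\|\nabla K(x)\|\leq2B\tau$, so $e\leq2B^2\tau$. Hence $P(z)\leq P(x)+Be\leq P(x_0)+2\delta$.

Since $\nabla K$ vanishes on $Z$, the symmetric matrix $\nabla^2K(z)$ annihilates the tangent space of $Z$ at $z$. The component of $\nabla K(x)$ in that space therefore has norm at most $Be^2/2\leq2B^5\tau^2$. The tangential component of $\nabla P(z)$ then has norm at most $\delta+2B^5\tau+Be\leq2\delta$.\qed

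\begin{thebibliography}{99}\small
\bibitem{AH} A.~A. Ahmadi and G.~Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.
\bibitem{Aldous} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 11, 1983.
\bibitem{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020. arXiv:2001.02968.
\bibitem{CR} E.~Cand\`es and J.~Romberg. Sparsity and incoherence in compressive sampling. \emph{Inverse Problems}, 23, 2007.
\bibitem{CD} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. \emph{NeurIPS}, 2018. arXiv:1806.09222.
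\bibitem{Guilty} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I and II. arXiv:1710.11606 and arXiv:1711.00841, 2017.
\bibitem{CZ} C.~Cartis and W.~Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. \emph{Math. Program.}, 2025.
\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of computing KKT solutions of quadratic programs. \emph{STOC}, 2024.
\bibitem{Fixed} \emph{Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization}. arXiv:2612.42959.
\bibitem{GL} D.~H. Gutman and G.~Lobo. An invitation to higher-order Riemannian optimization: optimal and implementable methods. arXiv:2601.22126, 2026.
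\bibitem{HZ} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023. arXiv:2310.09157.
\bibitem{KW} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{Nes03} Yu.~Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
\bibitem{Nes21} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.}, 186, 2021.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{TPCA} \emph{Optimal observation time and query complexity for spherical tensor PCA}. arXiv:2612.43030.
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
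\bibitem{Vav} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.
\bibitem{Zhang} H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{ZC} W.~Zhu and C.~Cartis. Cubic-quartic regularization models for solving polynomial subproblems in third-order tensor methods. \emph{Math. Program.}, 2025.
\end{thebibliography}

\end{document}
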